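# Retraction-Free Learning of Rotations with Optimal First-Order Regret in Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online learning of rotations, a learner predicts the images of unit vectors in $\mathbb R^n$ and competes with the best fixed rotation, whose loss is $L^*$. A regret bound of order $\sqrt{nL^*}$ was announced in 2010, but a corrigendum replaced it by $\sqrt{nT}$, where $T$ is the horizon. This paper proves the optimal bound $O(\sqrt{nL^*}+n)$ for an algorithm that takes $O(n^2)$ operations in every round. The algorithm follows each gradient step by one explicit rank-one landing step and never computes a singular value decomposition. On the $d\times r$ Stiefel manifold it has regret $O(\sqrt{rL^*}+r)$ at cost $O(dr)$. Against an oblivious adversary, this holds even if the learner must output an exactly orthonormal matrix before seeing the input. A block version gives optimal regret for online convex optimization over the spectral-norm ball, at cost $O(kdr)$ for gradients of rank $k$.

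## I. Introduction

Estimating an orthogonal transformation from matched pairs of vectors is a basic task in attitude estimation, shape registration and the alignment of embeddings. In its online form, unit vectors $x_t\in\mathbb R^r$ and $y_t\in\mathbb R^d$, with $r\le d$, arrive one pair at a time. The learner plays a matrix $R_t\in\mathrm{St}(d,r)=\{R\in\mathbb R^{d\times r}:R^\top R=I\}$ and pays $\frac12\|R_tx_t-y_t\|^2$. Its regret is

$$
\sum_{t=1}^T\ell_t(R_t)-L^*,\qquad \ell_t(R)=1-y_t^\top Rx_t,\qquad L^*=\min_{U\in\mathrm{St}(d,r)}\sum_{t=1}^T\ell_t(U).\tag{1}
$$

For the rotation group $\mathrm{SO}(n)$, this problem was posed by Smith and Warmuth [1]. Hazan, Kale and Warmuth [2] announced regret $O(\sqrt{nL^*})$. Their corrigendum reported an error in the argument, and the journal version [3] proves $O(\sqrt{nT})$ with a different algorithm. That bound is optimal in terms of $T$, but it grows even when one rotation fits all the data. To my knowledge, the *first-order* bound, in terms of $L^*$, has not been restored.

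A second difficulty is computational. The algorithm of [3] is fast because it sees $x_t$ first and enforces the constraint only in that direction. It does not maintain a matrix that is feasible on all inputs. The standard way to maintain one uses a singular value decomposition (SVD) in every round.

Zhang, Hu, Lai, Lin and Wen [4] avoid the corresponding cost in offline optimization. They replace the retraction by a single normal correction with an explicit coefficient, and show that this correction interacts with the objective only at second order in the constraint residual. The present paper carries these two ideas to problem (1). The results are as follows.

- A rank-one landing step gives regret $O(\sqrt{rL^*}+r)$ with $O(dr)$ operations per round and no knowledge of $T$ or $L^*$. This settles the first-order question for $\mathrm{SO}(n)$ in its original protocol, in quadratic time and against adaptive adversaries. A lower bound matches the regret up to a constant.

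- The iterate can be rounded without bias to a point of $\mathrm{St}(d,r)$, also in $O(dr)$ operations per round. For every fixed data sequence, the same bound therefore holds when $R_t$ must be chosen before $x_t$ is revealed.

- For convex losses on the spectral-norm ball whose subgradients have rank at most $k$ and spectral norm at most one, a deterministic block version has optimal regret $O(\sqrt{rkT})$ at cost $O(kdr)$ per round.

### A. Related Work

*Learning rotations.* Arora [5] studied multiplicative updates on the rotation group. Deterministic play on the group has linear regret in the worst case [3], so methods with guarantees work with a convex relaxation and randomize [3], [6]. First-order bounds are known for the related problem of online PCA, using an eigendecomposition in each round [7].

*Online learning over the spectral-norm ball.* Projected gradient descent [8] needs a spectral computation in every round. Online Frank–Wolfe [9] has regret of order $T^{3/4}$. Gauge projections [10] implemented by the Lanczos method [11] recover $\sqrt T$ regret, with a number of matrix–vector products per round that grows with $T$. Jiang, Mhammedi, Mohri and Mokhtari [12] obtain Shampoo-type adaptive bounds using dense matrix computations, and list rotations as an application. Their bounds depend on the gradients, which do not become small when $L^*$ does. Fast SVD updating [13] approximates a projection in quadratic time multiplied by logarithms of the accuracy. The cost here is independent of both horizon and accuracy.

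*Landing methods.* These were introduced by Ablin and Peyré [14], and a sketched variant appears in [15]. Like [4], these works prove stationarity for a fixed objective.

*Borrowed tools.* The prediction map below is the inverse Newton iteration for the polar factor [16]. Controlling rank-one updates through a resolvent is familiar from the barrier method of [17]. The rounding uses Halmos's dilation [18] and the classical Möbius maps of the matrix ball. Its determinant weight is the overlap formula for fermionic Gaussian states [19]. Keeping one sample consistent with a changing distribution goes back at least to [20]. The potential argument and the doubling trick are standard [21].

### B. Notation

The Euclidean and Frobenius norms are written $\|\cdot\|$, the spectral norm $\|\cdot\|_2$, and the nuclear norm $\|\cdot\|_*$. The ball $\mathbb B=\{S\in\mathbb R^{d\times r}:\|S\|_2\le1\}$ is the convex hull of $\mathrm{St}(d,r)$. Formula (1) defines $\ell_t$ on $\mathbb B$, with values in $[0,2]$. The uniform probability measure on $\mathrm{St}(d,r)$ is $\nu$. Running times count exact real arithmetic operations, scalar square roots, and scalar uniform or Gaussian draws.

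## II. Online Learning of Rotations

### A. Two Protocols

In the *informed* protocol of [1]–[3], the learner sees $x_t$, chooses $R_t$, and then sees $y_t$. An adaptive adversary may use the entire past, but not the learner's random draw in the current round.

In the *blind* protocol, the learner chooses $R_t$ before seeing either vector. This is required when the estimated matrix is itself the output. For this protocol the data sequence is fixed in advance.

### B. Projection-based Methods

Projected gradient descent forms $S+\eta y_tx_t^\top$ and clips its singular values at one. Replacing the singular values by random signs with the same means then gives a point of $\mathrm{St}(d,r)$. Both the projection and the rounding use an SVD, so both must be replaced. The table compares the methods for $d=r=n$.

| Method | Protocol | Regret | Cost per round |
|---|---|---|---|
| Projected gradient with sign rounding | both | $O(\sqrt{nT})$ | one SVD |
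| Hazan, Kale and Warmuth [3] | informed | $O(\sqrt{nT})$ | $O(n^2)$ |
| This paper | both | $O(\sqrt{nL^*}+n)$ | $O(n^2)$ |

## III. Retraction-free and Projection-free Learning

### A. A Rational Prediction Map

The learner keeps a state $S\in\mathbb B$ and predicts with

$$
W(S)=2S(I+S^\top S)^{-1}=\nabla\Psi(S),\qquad \Psi(S)=\log\det(I+S^\top S).\tag{2}
$$

A singular value $\sigma$ is mapped to $w=2\sigma/(1+\sigma^2)$, so $W(S)\in\mathbb B$. Two identities motivate this choice:

$$
1-w=\frac{(1-\sigma)^2}{1+\sigma^2},\qquad \sqrt{1-w^2}=\frac{1-\sigma^2}{1+\sigma^2}.
$$

By the first, a small constraint residual affects the prediction only at second order. By the second, the matrix square roots needed for rounding are rational functions of $S$.

### B. Rank-one Landing

The correction in [4] is a multiple of $S(S^\top S-I)$. It costs $O(dr^2)$, and it attracts the iterate to the manifold, where deterministic play is unsafe. The correction used here has rank one and only moves the iterate inward.

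Fix $0<\eta\le1/50$ and put $\gamma=\eta(2+\eta)$. Given $S\in\mathbb B$ and unit vectors $x,y$, define

$$
\begin{aligned}
&P=I-S^\top S,\qquad H=\gamma(\gamma I+P)^{-1},\qquad p=\frac{(1+\eta)x+S^\top y}{2+\eta},\\
&b=Hp,\qquad q=p-b,\qquad \varepsilon=\langle b,q\rangle,\\
&c=\frac{\gamma}{1-\varepsilon},\qquad s=\sqrt{1+c\|b\|^2},\qquad \mu=\frac{c}{s(1+s)}.
\end{aligned}\tag{3}
$$

Since $\|p\|\le1$ and $0\prec H\preceq I$, we have $\varepsilon=p^\top H(I-H)p\in[0,1/4]$. The update is a gradient step followed by a landing step:

$$
Y=S+\eta\,yx^\top,\qquad S^+=Y-\mu\,Ybb^\top.\tag{4}
$$

To see where $b$ comes from, note that $Y^\top Y\preceq S^\top S+\gamma pp^\top$, as shown in Appendix A. If the right side has an eigenvalue $1+\lambda>1$, its eigenvector is proportional to $(\lambda I+P)^{-1}p$. An exact correction would need a new shift $\lambda$ in each round. Formula (3) freezes the shift at $\gamma$, so the inverse can be maintained by low-rank updates. The factor $1/(1-\varepsilon)$ compensates for the frozen shift.

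> **Algorithm 1: Rank-one landing.** For epochs $j=0,1,2,\dots$:
>
> 1. Set $S=0$ and $\eta=2^{-j}/50$.
> 2. In round $t$, output $W_t=W(S)$, receive $(x_t,y_t)$, and apply (4).
> 3. Repeat step 2 until the sum of $\ell_t(W_t)$ over the epoch reaches $50\cdot4^jr$.

### C. Rounding by Reflections

For $W\in\mathbb B$, define a measure on $\mathrm{St}(d,r)$ by

$$
\pi_W(dQ)=f_W(Q)\,\nu(dQ),\qquad f_W(Q)=\det(I+W^\top Q).
$$

For $W=W(S)$ and $f_W(Q)\ne0$, put

$$
R(S,Q)=W+(I-WS^\top)\,Q\,(I+W^\top Q)^{-1}(I-S^\top W).\tag{5}
$$

The learner keeps one sample $Q\sim\pi_W$ and plays $R(S,Q)$.

Suppose $W$ changes to $W'=W+av^\top\in\mathbb B$, where $\|v\|=1$. Let $F=I-2vv^\top$. A *reflection move* selects $Q$ or $QF$, with probabilities proportional to $f_{W'}(Q)$ and $f_{W'}(QF)$.

> **Algorithm 2: Landing with rounding.** During the first $r$ rounds, play any fixed point of $\mathrm{St}(d,r)$ and generate $Q_0\sim\nu$ by Gram–Schmidt, one Gaussian column per round. Then run Algorithm 1, setting $Q=Q_0$ at the start of every epoch. In each round:
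>
> 1. Play $R_t=R(S,Q)$, receive $(x_t,y_t)$, and compute $S^+$ and $W^+=W(S^+)$.
> 2. Find orthonormal $v_1,\dots,v_h$, with $h\le4$, whose span contains the row space of $W^+-W$. Put $\Pi_i=\sum_{l\le i}v_lv_l^\top$.
> 3. Make one reflection move for each step of the path
>
> $$W,\ W(I-\Pi_1),\ \dots,\ W(I-\Pi_h)=W^+(I-\Pi_h),\ \dots,\ W^+(I-\Pi_1),\ W^+.$$

Every matrix on this path lies in $\mathbb B$, and consecutive matrices differ by a term of the form $av_i^\top$.

## IV. Regret Analysis

This section treats one landing step, then the rounding, and then the full algorithms. All proofs are in Appendix A.

### A. Effect of the Landing Step

Let $S\in\mathbb B$, $W=W(S)$ and $\ell(U)=1-y^\top Ux$. For $u\in\mathbb R^d$ and $v\in\mathbb R^r$, write

$$
\rho(u,v)=\|u-Sv\|^2+\|v-S^\top u\|^2.
$$

**Lemma 1 (Quadratic growth).** *For all $u$ and $v$,*

$$
\tfrac14\rho(u,v)\le\tfrac12\big(\|u\|^2+\|v\|^2\big)-u^\top Wv\le\tfrac12\rho(u,v).
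$$

*In particular, $\rho(y,x)\le4\ell(W)$, and $u^\top(U-W)v\le\frac12\rho(u,v)$ for every $U\in\mathbb B$.*

The vector $q$ measures the part of the example that lies in directions where $S$ is still far from orthonormal. The next lemma charges $q$ to the growth of $\|S\|^2$, which never exceeds $r$.

**Lemma 2 (Feasibility and progress).** *The update (4) satisfies $S^+\in\mathbb B$ and*

$$
\|S^+\|^2-\|S\|^2\ge\gamma\big(\|q\|^2-\ell(W)\big).
$$

The usual analysis of gradient descent has an error of order $\eta^2$ in every round. Here the error vanishes together with the loss and $q$.

**Lemma 3 (One-step regret).** *For every $U\in\mathbb B$,*

$$
\eta\big(\ell(W)-\ell(U)\big)\le\langle S^+-S,U\rangle+\Psi(S)-\Psi(S^+)+\tfrac{25}{2}\eta^2\big(\ell(W)+\|q\|^2\big).
$$

### B. Playing on the Stiefel Manifold

**Lemma 4 (Unbiased rounding).** *For every $W\in\mathbb B$, $\pi_W$ is a probability measure. If $W=W(S)$ and $Q\sim\pi_W$, then $R(S,Q)\in\mathrm{St}(d,r)$ almost surely and $\mathbb E\,R(S,Q)=W$.*

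**Lemma 5 (Exact transport).** *If $Q\sim\pi_W$, a reflection move from $W$ to $W'$ produces a sample from $\pi_{W'}$.*

**Lemma 6 (Cost).** *The matrix $W^+-W$ has rank at most four. Both algorithms can be implemented with $O(dr)$ stored numbers and $O(dr)$ operations in every round.*

These lemmas give the main result.

**Theorem 1 (Regret of Algorithms 1 and 2).** *The following statements hold for every sequence of pairs of unit vectors.*

- *(Fixed step.) Run (4) from $S=0$ with a fixed $\eta\le1/50$. For any $U_1,\dots,U_T\in\mathbb B$, with $\Lambda=\sum_{t\ge2}\|U_t-U_{t-1}\|_*$,*

$$
\sum_t\ell_t(W_t)-\sum_t\ell_t(U_t)\le\frac{r+2\Lambda}{\eta}+50\eta\sum_t\ell_t(U_t).
$$

- *(Deterministic play in the ball.) Algorithm 1 satisfies*

$$
\sum_t\ell_t(W_t)-L^*\le42\sqrt{rL^*}+153r.
$$

- *(Blind play on the manifold.) Algorithm 2 plays $R_t\in\mathrm{St}(d,r)$ and satisfies*

$$
\mathbb E\sum_t\ell_t(R_t)-L^*\le42\sqrt{rL^*}+155r.
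$$

**Remark 1.** Since $\ell_t(U)+\ell_t(-U)=2$, we always have $L^*\le T$. The theorem thus recovers the order $\sqrt{rT}$ for $T\ge r$. When $L^*=0$, it bounds the total loss by $O(r)$ for all horizons. The constants have not been optimized.

**Remark 2.** A blind learner that moves on the manifold by low-rank steps cannot withstand an adversary who sees its past plays. Suppose $R_t-R_{t-1}$ has rank at most $h$. Take $x_t$ uniform on the sphere and $y_t=-R_{t-1}x_t$. The expected loss is then $1+\mathbb E\langle R_{t-1},R_t\rangle/r\ge2-2h/r$, whereas $L^*\le T$. The regret is linear once $r>2h$.

For rotations, the determinant must also equal one.

**Corollary 1 (Learning rotations).** *Let $d=r=n\ge2$. In the informed protocol, there is a learner that plays in $\mathrm{SO}(n)$, takes $O(n^2)$ operations per round, and against every adaptive adversary satisfies*

$$
\mathbb E\Big[\sum_t\ell_t(R_t)-L^*\Big]\le42\sqrt{n\,\mathbb EL^*}+153n.
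$$

*In the blind protocol, play in $\mathrm{SO}(n)$ is possible at the same cost with expected regret at most $42\sqrt{nL^*}+157n+2T/n$. Both bounds also hold when $L^*$ is the loss of the best matrix in $\mathrm{SO}(n)$.*

## V. Lower Bounds

The following bounds hold in the informed protocol, and therefore in both. The first adapts the random-sign argument behind the $\Omega(\sqrt{nT})$ bound of [3].

**Proposition 1.**

1. *For every learner and every $L\ge0$, some sequence with $L^*\le L$ forces expected regret at least $\max\{r,\sqrt{rL/6}\}$.*
2. *If a learner retains at most $dr/17$ bits between rounds, then for every $T$ some sequence with $L^*=0$ forces expected regret at least $T/2$.*

*For $\mathrm{SO}(n)$, both statements hold with $d=n$ and $r=n-1$.*

The regret in Theorem 1 is therefore optimal up to a constant, and its memory is optimal up to the word length.

## VI. Conclusion

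One explicit landing step per round is enough to learn rotations with optimal first-order regret in quadratic time. Together with rounding by reflections, it gives the same guarantee for blind play on every Stiefel manifold, including the orthogonal group. Appendix B extends the step to convex losses.

Two questions remain. Requiring both blind play and determinant one adds $2T/n$ to the regret. This preserves the order $\sqrt{nT}$ for $n\le T\le n^3$, but I do not know how to remove the term in $O(n^2)$ time. Also, the analysis assumes exact arithmetic, and the floating-point stability of the maintained inverses has not been studied.

## Appendix A. Proofs for the Regret Analysis

### A. Proof of Lemma 1

Let

$$
\mathbf S=\begin{pmatrix}0&S\\S^\top&0\end{pmatrix},\qquad z=\begin{pmatrix}u\\v\end{pmatrix}.
$$

The matrix $2\mathbf S(I+\mathbf S^2)^{-1}$ has zero diagonal blocks and off-diagonal blocks $W$ and $W^\top$. The middle expression of the lemma therefore equals

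$$
\tfrac12z^\top\big(I-2\mathbf S(I+\mathbf S^2)^{-1}\big)z=\tfrac12\big((I-\mathbf S)z\big)^\top(I+\mathbf S^2)^{-1}(I-\mathbf S)z.
$$

Both bounds follow from $\|(I-\mathbf S)z\|^2=\rho(u,v)$ and $\frac12I\preceq(I+\mathbf S^2)^{-1}\preceq I$. The first consequence is the case $(u,v)=(y,x)$. The second uses $u^\top Uv\le\frac12(\|u\|^2+\|v\|^2)$. ∎

### B. Proof of Lemma 2

Put $m=x-p=(x-S^\top y)/(2+\eta)$. Lemma 1 gives $\|m\|^2\le\ell(W)$. Since $pp^\top-mm^\top=xx^\top-xm^\top-mx^\top$,

$$
Y^\top Y=S^\top S+\eta(S^\top yx^\top+xy^\top S)+\eta^2xx^\top=S^\top S+\gamma(pp^\top-mm^\top).\tag{A.1}
$$

The equation $(\gamma I+P)b=\gamma p$ gives

$$
Pb=\gamma q,\qquad b^\top Pb=\gamma\varepsilon.\tag{A.2}
$$

Moreover, $\|b\|^2+2\varepsilon+\|q\|^2=\|p\|^2\le1$, so $\|b\|^2\le1-\varepsilon$. Using this and then $c=\gamma+\varepsilon c$, we obtain

$$
c\|b\|^2\le\gamma,\qquad c\|b\|^2\le\gamma(\|b\|^2+\varepsilon)\le\gamma(\|p\|^2-\|q\|^2).\tag{A.3}
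$$

*Feasibility.* Let $\xi\in\mathbb R^r$. By (A.2) and the Cauchy–Schwarz inequality for $P\succeq0$,

$$
|\langle q,\xi\rangle|=|b^\top P\xi|/\gamma\le\sqrt{\varepsilon\,\xi^\top P\xi/\gamma}.
$$

A second application of Cauchy–Schwarz, with weights $1-\varepsilon$ and $\varepsilon$, gives

$$
\langle p,\xi\rangle^2\le\Big(|\langle b,\xi\rangle|+\sqrt{\varepsilon\,\xi^\top P\xi/\gamma}\Big)^2\le\frac{\langle b,\xi\rangle^2}{1-\varepsilon}+\frac{\xi^\top P\xi}{\gamma}.
$$

Thus $\gamma pp^\top\preceq c\,bb^\top+P$, and (A.1) yields $Y^\top Y\preceq I+c\,bb^\top$. Since $\mu\|b\|^2=1-1/s$, we have $I-\mu bb^\top=(I+c\,bb^\top)^{-1/2}$. Hence $S^+=Y(I+c\,bb^\top)^{-1/2}\in\mathbb B$.

*Progress.* The last identity also gives

$$
\|Y\|^2=\|S^+\|^2+c\|S^+b\|^2\le\|S^+\|^2+c\|b\|^2.
$$

Taking traces in (A.1) and using (A.3),

$$
\|S^+\|^2-\|S\|^2\ge\gamma(\|p\|^2-\|m\|^2)-c\|b\|^2\ge\gamma\big(\|q\|^2-\ell(W)\big).\qquad∎
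$$

### C. Proof of Lemma 3

Write $\Delta=S^+-S=\eta G-N$, where $G=yx^\top$ and $N=\mu Ybb^\top$. Concavity of $\log\det$ gives

$$
\Psi(S^+)-\Psi(S)\le\operatorname{tr}\big[(I+S^\top S)^{-1}(S^\top\Delta+\Delta^\top S+\Delta^\top\Delta)\big]\le\langle W,\Delta\rangle+\|\Delta\|^2.
$$

Consequently,

$$
\eta\langle G,U-W\rangle\le\langle\Delta,U\rangle+\Psi(S)-\Psi(S^+)+\|\Delta\|^2+\langle N,U-W\rangle.\tag{A.4}
$$

The left side is $\eta(\ell(W)-\ell(U))$. It remains to bound the last two terms.

Set $E=\ell(W)+\|q\|^2$, $\alpha=\|y-Sx\|$ and $\beta=\|x-S^\top y\|$. Lemma 1 gives $\alpha^2+\beta^2\le4\ell(W)$. Since $x-b=m+q$, we have $\|x-b\|\le\beta/2+\|q\|$. By Cauchy–Schwarz,

$$
\begin{aligned}
\alpha+2\|x-b\|&\le\sqrt{8\ell(W)}+2\|q\|\le\sqrt{12E},\\
\alpha+\|x-b\|&\le\sqrt{5\ell(W)}+\|q\|\le\sqrt{6E}.
\end{aligned}\tag{A.5}
$$

*Length of the step.* Put $\mu_0=\eta/(1+\eta)$ and $\lambda=\mu/\mu_0$. By (A.3), $s\le\sqrt{1+\gamma}=1+\eta$. Together with $c\ge\gamma$, this gives $\mu\ge\mu_0$ and $\mu\|b\|^2=1-1/s\le\mu_0$. So $\lambda\ge1$ and $\lambda\|b\|^2\le1$.

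We claim that $\|xx^\top-\lambda bb^\top\|\le2\|x-b\|$. This is clear if $b=0$. Otherwise the left side is convex in $\lambda$, so it suffices to check the endpoints of $[1,\|b\|^{-2}]$. At $\lambda=1$, use $xx^\top-bb^\top=x(x-b)^\top+(x-b)b^\top$. At $\lambda=\|b\|^{-2}$, the norm equals $\sqrt2\operatorname{dist}(x,\mathbb Rb)\le\sqrt2\|x-b\|$.

Since $\eta y=\mu_0(y-Sx)+\mu_0Yx$,

$$
\Delta=\mu_0(y-Sx)x^\top+\mu_0Y(xx^\top-\lambda bb^\top).
$$

The bound $\|Y\|_2\le1+\eta$, the claim and (A.5) now give $\|\Delta\|^2\le12\eta^2E$.

*Cost of the landing step.* Put $a=Yb/(1+\eta)$, so that $N=\mu(1+\eta)ab^\top$. Then

$$
a-Sb=\mu_0\big[\langle x,b\rangle(y-Sx)-S(b-\langle x,b\rangle x)\big].
$$

Because $\|b-\langle x,b\rangle x\|\le\|b-x\|$, inequality (A.5) gives $\|a-Sb\|\le\eta\sqrt{6E}$. By (A.2),

$$
\|b-S^\top a\|=\|\gamma q-S^\top(a-Sb)\|\le(2.02+\sqrt6)\,\eta\sqrt E.
$$

Hence $\rho(a,b)\le26\eta^2E$. Also $\mu\le c/2\le2\gamma/3$, so $\mu(1+\eta)\le3\eta/2$. By Lemma 1,

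$$
\langle N,U-W\rangle\le\tfrac32\eta\cdot13\eta^2E\le\tfrac12\eta^2E.
$$

Substituting the two bounds into (A.4) proves the lemma. ∎

### D. Proof of Lemma 4

For $W\in\mathbb B$, the eigenvalues of the real matrix $W^\top Q$ lie in the closed unit disc, so $f_W\ge0$.

For an arbitrary $W\in\mathbb R^{d\times r}$, the function $f_W$ is affine in each column of $Q$. The measure $\nu$ is invariant under changing the sign of any column. Averaging over all sign changes replaces $Q$ by zero, so

$$
\int f_W\,d\nu=1\qquad\text{for all }W\in\mathbb R^{d\times r}.
$$

This proves the first assertion. Differentiating this polynomial identity in $W$ gives

$$
\int Q\operatorname{adj}(I+W^\top Q)\,\nu(dQ)=0.\tag{A.6}
$$

Now let $W=W(S)$, $D=I-S^\top W$ and $D_*=I-WS^\top$. Both $D$ and $D_*$ are symmetric. The SVD of $S$ shows that

$$
W^\top W+D^2=I,\qquad WW^\top+D_*^2=I,\qquad W^\top D_*=DW^\top.
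$$

Hence the matrix

$$
O=\begin{pmatrix}W&D_*\\D&-W^\top\end{pmatrix}
$$

is orthogonal. Under $\pi_W$, we have $f_W(Q)>0$ almost surely. For such $Q$ and any $\xi$, put $\zeta=(I+W^\top Q)^{-1}D\xi$. Then

$$
O\begin{pmatrix}\xi\\Q\zeta\end{pmatrix}=\begin{pmatrix}R(S,Q)\xi\\\zeta\end{pmatrix}.
$$

Since $\|Q\zeta\|=\|\zeta\|$, it follows that $\|R(S,Q)\xi\|=\|\xi\|$. Thus $R(S,Q)\in\mathrm{St}(d,r)$.

Where $f_W(Q)>0$, formula (5) gives

$$
f_W(Q)\big(R(S,Q)-W\big)=D_*\,Q\operatorname{adj}(I+W^\top Q)\,D.\tag{A.7}
$$

The right side vanishes where $f_W(Q)=0$. To see this, replace $S$ by $\tau S$ with $0\le\tau<1$. Then $\|W(\tau S)\|_2<1$, so (A.7) applies, and its left side has spectral norm at most $2f_{W(\tau S)}(Q)$. Let $\tau\to1$ and use continuity.

Integrating against $\nu$ and applying (A.6) yields $\mathbb E\,R(S,Q)=W$. ∎

### E. Proof of Lemma 5

The determinant is affine along a rank-one direction. Therefore

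$$
g(Q):=f_W(Q)+f_W(QF)=2\det\big(I+W^\top Q(I-vv^\top)\big)=2\det\big(I+(I-vv^\top)W^\top Q\big).
$$

The last expression depends on $W$ only through $W(I-vv^\top)$, which equals $W'(I-vv^\top)$. Hence also $g(Q)=f_{W'}(Q)+f_{W'}(QF)$. In particular, the move is defined whenever $f_W(Q)>0$.

The involution $Q\mapsto QF$ preserves $\nu$. Where $g(Q)>0$, the density after the move is therefore

$$
\big(f_W(Q)+f_W(QF)\big)\frac{f_{W'}(Q)}{g(Q)}=f_{W'}(Q).
$$

Where $g(Q)=0$, the new density and $f_{W'}(Q)$ both vanish. ∎

### F. Proof of Lemma 6

The difference $\Delta=S^+-S$ is an explicit sum of two outer products. From $W(I+S^\top S)=2S$ and the same identity for $S^+$,

$$
(W^+-W)(I+S^\top S)=(2I-W^+S^\top)\Delta-W^+\Delta^\top S^+.
$$

The right side has rank at most four, which proves the first assertion.

Call a stored matrix *tracked* if it has $O(dr)$ entries and each of its changes is available as a sum of $O(1)$ outer products. Sums and transposes of tracked matrices can be tracked at cost $O(dr)$. So can products with $O(dr)$ entries, because

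$$
A'B'-AB=(A'-A)B'+A(B'-B).
$$

The inverse of a tracked $r\times r$ matrix can be tracked by the Woodbury identity, provided the matrix is invertible before and after each change. Given the old inverse, the matrix determinant lemma gives the ratio of the new and old determinants in $O(r^2)$ operations.

It follows that $S$, $S^\top S$, $H$, $(I+S^\top S)^{-1}$ and $W$ can be tracked. The vectors in (3) and (4) need $O(1)$ matrix–vector products. The vectors $v_i$ are obtained by Gram–Schmidt from the factors of $W^+-W$.

In a reflection move, each of the two candidates for $I+W^\top Q$ differs from the current matrix by rank at most two. Their determinant ratios give the selection probabilities. The selected candidate has positive determinant, so the inverse $Z=(I+W^\top Q)^{-1}$ can be tracked. There are at most eight moves per round. Finally,

$$
R=W+\big(Q-W(S^\top Q)\big)\,Z\,(I-S^\top W)
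$$

involves only $d\times r$ and $r\times r$ intermediate matrices, so $R$ can be tracked.

At a restart, $S=W=0$ and $Q=R=Q_0$, and all stored matrices can be reset in $O(dr)$ operations. Each initial Gram–Schmidt step also costs $O(dr)$. ∎

### G. Proof of Theorem 1

*Fixed step.* Write $\widehat L=\sum_t\ell_t(W_t)$ and $L=\sum_t\ell_t(U_t)$. By Lemma 2, all iterates lie in $\mathbb B$ and

$$
\sum_t\|q_t\|^2\le\widehat L+\frac r\gamma\le\widehat L+\frac r{2\eta}.
$$

Since $S_1=0$, summation by parts gives

$$
\sum_t\langle S_{t+1}-S_t,U_t\rangle=\langle S_{T+1},U_T\rangle+\sum_{t\ge2}\langle S_t,U_{t-1}-U_t\rangle\le\|S_{T+1}\|_*+\Lambda.
$$

The function $\sigma-\log(1+\sigma^2)$ is increasing, so $\|S\|_*-\Psi(S)\le r(1-\log2)\le r/3$ on $\mathbb B$. Summing Lemma 3 gives

$$
\eta(\widehat L-L)\le\frac r3+\Lambda+25\eta^2\widehat L+\frac{25}4\eta r.
$$

Since $\eta\le1/50$,

$$
\widehat L-L\le\frac{r+2\Lambda}{2\eta}+25\eta\widehat L.\tag{A.8}
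$$

Substituting $\widehat L=L+(\widehat L-L)$ on the right and using $25\eta\le1/2$ proves the first statement.

*Restarts.* Let $U$ attain $L^*$, and let $J$ be the last epoch. The learner's loss in epoch $j$ is at most $50\cdot4^jr+2$. By (A.8), its regret against $U$ in that epoch is at most

$$
25\cdot2^jr+2^{-j-1}(50\cdot4^jr+2)\le51\cdot2^jr.
$$

The total regret is thus at most $51(2^{J+1}-1)r$. If $J\le1$, this is at most $153r$. If $J\ge2$, epoch $J-1$ was completed. Since losses are nonnegative,

$$
L^*\ge50\cdot4^{J-1}r-51\cdot2^{J-1}r\ge6\cdot4^Jr.
$$

The regret is then at most $102\sqrt{rL^*/6}\le42\sqrt{rL^*}$.

*Rounding.* For a fixed data sequence, the states $S_t$, the paths in Algorithm 2 and the restart times are deterministic. At every restart, $Q=Q_0$ has law $\nu=\pi_0$. By Lemma 5 and induction, $Q$ has law $\pi_{W_t}$ in round $t$. Lemma 4 and linearity give $\mathbb E\,\ell_t(R_t)=\ell_t(W_t)$. The first $r$ rounds cost at most $2r$, and deleting them cannot increase $L^*$. ∎

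### H. Proof of Corollary 1

In the informed protocol, run Algorithm 1 and round its prediction as in [3]. Write $W_tx_t=\theta u$ with $\|u\|=1$ and $0\le\theta\le1$. Draw $\hat y=\pm u$ with probabilities $(1\pm\theta)/2$. If $\hat y=x_t$, play $I$. Otherwise play the reflection that exchanges $x_t$ and $\hat y$, followed by a reflection that fixes $\hat y$.

This matrix lies in $\mathrm{SO}(n)$ and is formed in $O(n^2)$ operations. Given the past and $(x_t,y_t)$, its expected loss is $\ell_t(W_t)$. The second statement of Theorem 1 holds on every realized sequence, so taking expectations and applying Jensen's inequality proves the bound.

In the blind protocol, run Algorithm 2. Continuity of $\tau\mapsto R(\tau S,Q)$ on $[0,1]$ shows that $\det R(S,Q)=\det Q$. Compute $\det Q_0$ by Gaussian elimination spread over $n$ further initial rounds, at an extra loss of at most $2n$. Each reflection then changes the sign of $\det Q$. Whenever $\det R_t=-1$, play $R_t(I-2e_ie_i^\top)$ with $i$ uniform. Its conditional mean is $(1-2/n)R_t$, so the expected loss rises by at most $2/n$.

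Restricting the comparator to $\mathrm{SO}(n)$ can only increase $L^*$, and both bounds on the total loss are increasing in $L^*$. ∎

### I. Proof of Proposition 1

Both parts use the inequality $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$, a consequence of Hölder's inequality.

*Regret.* For each $i\le r$, present $x=e_i$ in $j$ rounds, with $y=\pm e_i$ and independent fair signs. Every learner has expected loss $rj$. If $X_i$ is the sum of the signs for coordinate $i$, a diagonal sign matrix has loss $rj-\sum_i|X_i|$. The expected regret is therefore at least $r\,\mathbb E|X_1|\ge r\sqrt{j/3}$.

The choice $j=1$ has $L^*=0$ and expected regret $r$, which suffices when $L<r$. For $L\ge r$, the choice $j=\lfloor L/r\rfloor$ has $L^*\le L$ and expected regret at least $\sqrt{rL/6}$. In each case some realization of the signs attains the bound.

*Memory.* Let $\Gamma$ be a standard Gaussian $d\times r$ matrix and $U=\Gamma(\Gamma^\top\Gamma)^{-1/2}$. Then $U$ is independent of $\Gamma^\top\Gamma$, and $\mathbb E[\Gamma\mid U]=\kappa U$ with $\kappa=\mathbb E\|\Gamma\|_*/r$. A uniformly chosen singular value of $\Gamma$ has second moment $d$ and fourth moment $d(d+r+1)\le3d^2$. Hence $\kappa\ge\sqrt{d/3}$.

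Draw the $x_t$ independently and uniformly from the sphere, and set $y_t=Ux_t$. Suppose the learner has $B$ bits, and fix a round. For each memory state $\omega$, let $A_\omega=\mathbb E[\hat yx^\top]$, where $\hat y$ is the prediction from that state on a fresh input $x$. The functions $\sqrt r\,x_1,\dots,\sqrt r\,x_r$ of $x$ are orthonormal, so Bessel's inequality gives $\|A_\omega\|^2\le1/r$. By Jensen's inequality and the Gaussian maximal inequality,

$$
\mathbb E\langle\hat y_t,y_t\rangle\le\mathbb E\max_\omega\langle A_\omega,U\rangle\le\frac1\kappa\,\mathbb E\max_\omega\langle A_\omega,\Gamma\rangle\le\sqrt{\frac{6B\log2}{dr}}.
$$

This is at most $1/2$ when $B\le dr/17$. Each round then has expected loss at least $1/2$, while $L^*=0$.

For $\mathrm{SO}(n)$, take the inputs in the first $n-1$ coordinates. Every matrix in $\mathrm{St}(n,n-1)$ extends to a rotation. ∎

## Appendix B. Regret of a Block Landing Update

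Let $\phi_1,\dots,\phi_T$ be convex functions on $\mathbb B$. After playing $W_t=W(S_t)$, the learner receives a negative subgradient $G_t$ of $\phi_t$ at $W_t$. Assume that $G_t$ has rank at most $k\le r$, satisfies $\|G_t\|_2\le1$, and is given in factored form.

By Gram–Schmidt, write $G=AX^\top$ with $X\in\mathrm{St}(r,k)$ and $\|A\|_2\le1$. With $\gamma$, $P$ and $H$ as before, the update is

$$
p=\frac{(1+\eta)X+S^\top A}{2+\eta},\qquad b=Hp,\qquad Y=S+\eta G,\qquad S^+=Y\big(I+\tfrac23\gamma\,bb^\top\big)^{-1}.\tag{B.1}
$$

Here $p$ and $b$ are $r\times k$ matrices, and the landing coefficient is constant.

**Theorem B.1.** *Suppose $kT\ge r$. Run (B.1) from $S=0$ with $\eta=\frac1{50}\sqrt{r/(kT)}$. Each round takes $O(kdr)$ operations, and for every $U\in\mathbb B$,*

$$
\sum_t\big(\phi_t(W_t)-\phi_t(U)\big)\le17\sqrt{rkT}.
$$

*For every learner, some sequence of linear losses in this class forces expected regret at least $\sqrt{rkT/6}$.*

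*Proof.* Put $q=p-b$ and $m=X-p$. The matrices $p$, $b$ and $q$ have spectral norm at most one, and $Pb=\gamma q$. Since $A^\top A\preceq I$, the computation in (A.1) gives $Y^\top Y\preceq S^\top S+\gamma(pp^\top-mm^\top)$. Furthermore,

$$
pp^\top\preceq\tfrac43bb^\top+4qq^\top,\qquad 4\gamma qq^\top\preceq4\gamma(I-H)^2=4\gamma P^2(\gamma I+P)^{-2}\preceq P.
$$

Thus $Y^\top Y\preceq I+\frac43\gamma bb^\top\preceq(I+\frac23\gamma bb^\top)^2$, and $S^+\in\mathbb B$.

Write $\Delta=S^+-S=\eta G-N$, where

$$
N=YM,\qquad M=I-\big(I+\tfrac23\gamma bb^\top\big)^{-1}.
$$

The matrix $M$ has rank at most $k$ and satisfies $0\preceq M\preceq\frac23\gamma bb^\top$. Hence $\|N\|\le\frac32\eta\sqrt k$ and $\|\Delta\|^2\le\frac{25}4\eta^2k$.

Decompose $M=\sum_iv_iv_i^\top$. For every vector $v$, we have $\|Yv-Sv\|\le\eta\|v\|$ and $\|v-S^\top Yv\|\le\|Pv\|+\eta\|v\|$. Applying Lemma 1 to each pair $(Yv_i,v_i)$ gives

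$$
\langle N,U-W\rangle\le\operatorname{tr}(PMP)+\tfrac32\eta^2\operatorname{tr}M\le\tfrac23\gamma\big(\gamma^2+\tfrac32\eta^2\big)k\le8\eta^3k.
$$

Inequality (A.4) used only the relation $\Delta=\eta G-N$, so it applies here. Its last two terms sum to at most $7\eta^2k$. Telescoping as in the proof of Theorem 1 and using convexity,

$$
\sum_t\big(\phi_t(W_t)-\phi_t(U)\big)\le\sum_t\langle G_t,U-W_t\rangle\le\frac r{3\eta}+7\eta kT\le17\sqrt{rkT}.
$$

By the Woodbury identity, the inverse in (B.1) reduces to a $k\times k$ inverse. All stored matrices change by rank $O(k)$, so the argument of Lemma 6 gives cost $O(kdr)$.

For the lower bound, let $G_t$ have independent fair signs in $k$ diagonal positions, chosen cyclically. Each position is used at least $\lfloor kT/r\rfloor\ge kT/(2r)$ times. The first argument of Proposition 1 then gives expected regret at least $\sqrt{rkT/6}$. ∎
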